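\documentclass{amsart}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage[round, authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf 1}

\title[A short proof of linear convergence of softmax policy gradient]{A short proof of global linear convergence of entropy-regularized policy gradient with log-linear policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, \v Si\v ska and Szpruch proved that the policy gradient flow for entropy-regularized Markov decision processes (MDPs) with log-linear policies converges linearly from every initial point, under $Q^\pi_\tau$-realizability up to a baseline and for two classes of features.
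We give a short proof that treats both classes at once.
The Polyak--{\L}ojasiewicz (P\L) inequality comes from the KL divergence along the segment joining the current parameter to its policy iteration update: the final value of this function bounds the suboptimality, and its final slope bounds the gradient.
No formula for the gradient is needed.
Radial unboundedness of the regularizer comes from Fatou's lemma.
We recover the original theorems with their constants, and improve the rate by a factor of at least $\exp(2/((1-\gamma)\tau))$, where $\gamma$ is the discount factor and $\tau$ the regularization weight.
\end{abstract}

\maketitle

\section{Introduction}

\textbf{Overview:}
Policy gradient methods \citep{sutton1999} apply gradient descent to the cost of a parametrized policy.
This cost is usually not convex, so global convergence has to come from the structure of the control problem.
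We consider a discounted MDP with general state and action spaces, regularized by $\tau$ times the KL divergence from a reference measure $\mu$.
For the log-linear policies $\pi_\theta(\dd a|s)\propto e^{\langle\theta,g(s,a)\rangle}\mu(\dd a)$, with regularized cost $J(\theta)$, the policy gradient flow is
\begin{equation}\label{eq:flow}
\tfrac{\dd}{\dd t}\theta_t=-\nabla J(\theta_t),\qquad t\ge0,\qquad \theta_0\in\R^p .
\end{equation}
\citet[Theorems 5 and 9]{chen2026} showed that $J(\theta_t)$ approaches the optimal cost $J^*$ exponentially fast.
They assume that the state-action values are linear in $g$ up to a baseline, and they consider full affine span features and simplex features, in both cases with $\mu$-null maximizer sets.
We give a shorter and more elementary proof of these two theorems.

\textbf{Outline of the argument:}
Fix $\theta$.
By realizability, one step of soft policy iteration takes $\pi_\theta$ to another log-linear policy $\pi_w$.
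Put $x=\theta-w$ and consider, at each state,
\[
k_r=\KL(\pi_{w+rx}|\pi_w),\qquad 0\le r\le1 .
\]
Then $k_0=0$ and $\partial_rk_r=r\,x^\top G_{w+rx}\,x$, where $G$ is the covariance matrix of the features.
The Bellman equation bounds $J(\theta)-J^*$ in terms of $k_1\le\frac12\|x\|_2^2$.
Since $k_r$ increases with $r$ at \emph{every} state, the same equation shows that moving from $\theta$ towards $w$ gains something at every time step of the MDP.
Keeping only the gain at time zero bounds $\langle\nabla J(\theta),x\rangle$ from below in terms of the slope of $k_r$ at $r=1$.
These two bounds give a P{\L} inequality.

Its constant is uniform on bounded sets, so it remains to confine the flow.
If $\theta$ escapes to infinity, then along a subsequence the density of $\pi_\theta$ tends to zero almost everywhere while its integral stays equal to one.
This forces the KL divergence from $\mu$, and hence $J$, to blow up, which cannot happen along~\eqref{eq:flow}.

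\textbf{Key differences with the original proof:}
We keep the plan of \citet{chen2026}, which is to combine a non-uniform P{\L} inequality with radial unboundedness.
Testing the gradient against $\theta-w$, and controlling covariances by a lower bound on the density, are also taken from their proof.
The changes are as follows.

Their P{\L} inequality rests on the policy gradient theorem, proved by perturbation estimates for policies and occupancy measures, and on a sandwich inequality and two KL--logit inequalities, the latter derived from strong convexity of the entropy in $L^2$.
We use one identity and the function $k_r$ instead.
We need to know that $J$ is smooth, which holds because it is a composition of smooth maps, but we never compute its gradient.

For radial unboundedness they prove concentration on each ray, apply the partition inequality for the KL divergence, and obtain uniformity over rays from monotonicity and a finite cover.
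Almost everywhere convergence of the densities handles varying directions directly and requires none of these steps.

Finally, they treat simplex features by a second, parallel argument based on eigenvalue interlacing.
We work on the subspace of parameters that affect the policy, where the two cases are the same.

\textbf{Literature review:}
For finite MDPs, global convergence of softmax policy gradient is due to \citet{agarwal2021}.
\citet{mei2020} obtained the linear rate under entropy regularization from a non-uniform P{\L} inequality, and \citet{liu2024} gave an elementary analysis allowing larger steps.
In the setting considered here, the only earlier proof known to us is that of \citet{chen2026}.

Our tools are classical.
Lemma~\ref{lem:identity} is a form of the performance difference lemma of \citet{kakade2002}; see \citet[Lemma~2.3]{kerimkulov2025} for the regularized version.
Dropping one of its terms gives the upper half of the sandwich inequality of \citet{chen2026}.
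The expression of the Bellman residual as a KL divergence and the positivity of the resolvent are also used by \citet{zhu2026}, for Wasserstein policy gradient.
The principle that gradient dominance passes from the one-step problem to the full objective, when the policy class is closed under policy improvement, is due to \citet{bhandari2024}.
The formula for $\partial_rk_r$ is standard exponential family calculus \citep{barndorff1978}.
\citet{chen2026} use it for a different purpose, on rays from the origin, and the resulting bound on $k_1$ corresponds to \citet[Lemma~27]{mei2020}.
Our use of Fatou's lemma is a version of de la Vall\'ee Poussin's criterion, by which densities of bounded entropy are uniformly integrable.

\textbf{Main contributions of this paper:}
\begin{enumerate}
\item A short proof of the P{\L} inequality, with a better constant (Theorem~\ref{thm:PL}).
\item A short proof of radial unboundedness (Theorem~\ref{thm:radial}).
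\item One convergence theorem (Theorem~\ref{thm:main}) that contains both theorems of \citet{chen2026}, constants included (Corollary~\ref{cor:original}).
\end{enumerate}

\section{Formulation and statement of the main results}

Throughout, the state space $S$ and the action space $A$ are Polish, $P(\dd s'|s,a)$ is a transition kernel, and $c$ is a measurable cost with $|c|\le1$.
We fix $\gamma\in[0,1)$, $\tau>0$, and probability measures $\rho$ on $S$ and $\mu$ on $A$.
We write $B_b$ for bounded measurable functions with the supremum norm, and $\Pi_\mu$ for the set of policies with $\log\frac{\dd\pi}{\dd\mu}\in B_b(S\times A)$.
For $\pi\in\Pi_\mu$ put
\begin{align*}
V^\pi_\tau(s)&=\mathbb E^\pi_{s_0=s}\sum_{n\ge0}\gamma^n\Big(c(s_n,a_n)+\tau\log\tfrac{\dd\pi}{\dd\mu}(a_n|s_n)\Big),\\
Q^\pi_\tau(s,a)&=c(s,a)+\gamma\int_SV^\pi_\tau(s')P(\dd s'|s,a).
\end{align*}
By the dynamic programming principle \citep[Theorem~B.1]{kerimkulov2025}, there is a policy $\pi^*\in\Pi_\mu$ that minimizes $V^\pi_\tau(s)$ over all policies, for every $s$.
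This is the only result on MDPs that we import, and it serves only to identify the optimal cost $J^*:=\int_SV^{\pi^*}_\tau\dd\rho$.

Given measurable features $g:S\times A\to\R^p$ with $\|g(s,a)\|_2\le1$, define
\[
Z_\theta(s)=\int_Ae^{\langle\theta,g(s,a)\rangle}\mu(\dd a),\qquad
f_\theta(s,a)=\frac{e^{\langle\theta,g(s,a)\rangle}}{Z_\theta(s)},\qquad
\pi_\theta(\dd a|s)=f_\theta(s,a)\mu(\dd a).
\]
Then $|\log f_\theta|\le2\|\theta\|_2$, so $\pi_\theta\in\Pi_\mu$.
The objective is $J(\theta):=\int_SV^{\pi_\theta}_\tau\dd\rho\ge J^*$.

\begin{assumption}[Realizability up to a baseline]\label{asp:real}
For each $\theta\in\R^p$ there are $w\in\R^p$ and $b\in B_b(S)$ such that $Q^{\pi_\theta}_\tau(s,a)=-\tau\big(\langle w,g(s,a)\rangle+b(s)\big)$ on $S\times A$.
\end{assumption}

\begin{assumption}[Features]\label{asp:feat}
There is a linear subspace $E\subset\R^p$ such that, for every $s\in S$:
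\begin{enumerate}
\item[(i)] $g(s,a')-g(s,a)\in E$ for all $a,a'\in A$;
\item[(ii)] for each $u\in E\setminus\{0\}$, for $\mu$-almost every $a$, the set $\{a':\langle u,g(s,a')-g(s,a)\rangle>0\}$ has positive $\mu$-measure.
\end{enumerate}
\end{assumption}

Assumption~\ref{asp:real} is the realizability assumption of \citet{chen2026}, restricted to log-linear policies.
We check below that both of their feature classes satisfy Assumption~\ref{asp:feat}.

Let $G_\theta(s)$ be the covariance matrix of $g(s,\cdot)$ under $\pi_\theta(\cdot|s)$, that is, the Fisher information matrix.
Let $\lambda(\theta)$ be the largest number in $[0,1]$ such that
\[
\int_Su^\top G_\theta(s)\,u\,\rho(\dd s)\ge\lambda(\theta)\|u\|_2^2\qquad\text{for all }u\in E .
\]

\begin{theorem}[Non-uniform P{\L} inequality]\label{thm:PL}
Under Assumptions~\ref{asp:real} and~\ref{asp:feat}(i), for every $\theta\in\R^p$,
\[
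\|\nabla J(\theta)\|_2^2\ge2\tau(1-\gamma)\lambda(\theta)^2\big(J(\theta)-J^*\big).
\]
\end{theorem}

\begin{theorem}[Radial unboundedness]\label{thm:radial}
Under Assumption~\ref{asp:feat}, as $\|\theta\|_2\to\infty$ with $\theta\in E$, we have $\KL(\pi_\theta(\cdot|s)|\mu)\to\infty$ for every $s\in S$, and $J(\theta)\to\infty$.
\end{theorem}

\begin{theorem}[Global linear convergence]\label{thm:main}
Under Assumptions~\ref{asp:real} and~\ref{asp:feat}, the flow~\eqref{eq:flow} has a unique global solution for every $\theta_0\in\R^p$.
Moreover,
\[
R:=\sup_{t,s,a}|\log f_{\theta_t}(s,a)|<\infty,\qquad
\kappa:=2\tau(1-\gamma)e^{-2R}\lambda(0)^2>0,
\]
and
\[
0\le J(\theta_t)-J^*\le e^{-\kappa t}\big(J(\theta_0)-J^*\big)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\subsection*{Full affine span features and simplex features}
In \citet{chen2026}, $A$ is compact, $\mu$ has full support, each $g(s,\cdot)$ is continuous, and one of the following holds, where $\one=(1,\dots,1)^\top$.
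\begin{enumerate}
\item[(F)] The set $\arg\max_a\langle u,g(s,a)\rangle$ is $\mu$-null for all $s$ and all $u\ne0$.
\item[(S)] The features lie in the probability simplex, and $\arg\max_a\langle u,g(s,a)\rangle$ is $\mu$-null for all $s$ and all nonzero $u\perp\one$.
\end{enumerate}
Assumption~\ref{asp:feat} then holds with $E=\R^p$ in case (F) and $E=\one^\perp$ in case (S).
Part (i) is immediate.
For (ii), almost every $a$ fails to be a maximizer.
For such $a$ the set in (ii) is open and nonempty, so it has positive measure.

To state the original constants, put $M_\theta(s)=G_\theta(s)$ in case (F) and $M_\theta(s)=\int_Ag(s,a)g(s,a)^\top\pi_\theta(\dd a|s)$ in case (S), and define
\begin{gather*}
\tilde\lambda(\theta)=\int_S\lambda_{\min}(M_\theta(s))\,\rho(\dd s),\qquad
\hat R=\max\Big\{\frac{2(1+\gamma\tau R)}{(1-\gamma)\tau},\,R\Big\},\\
C_R(\theta)=\frac{e^{\hat R}}{2\tau(1-\gamma)\tilde\lambda(\theta)^2},\qquad
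C_{\theta_0}=e^{2R+4\|\theta_0\|_2}\,C_R(\theta_0).
\end{gather*}

\begin{corollary}[The theorems of Chen, \v Si\v ska and Szpruch]\label{cor:original}
Under Assumption~\ref{asp:real}, in either of these two settings, $\sup_{t\ge0}C_R(\theta_t)\le C_{\theta_0}<\infty$ and $\kappa\ge e^{\hat R}/C_{\theta_0}$.
In particular,
\[
0\le J(\theta_t)-J^*\le e^{-t/C_{\theta_0}}\big(J(\theta_0)-J^*\big)\qquad\text{for all }t\ge0 .
\]
\end{corollary}

\section{Proofs}

\subsection{Basic notation and definitions}
We regard $\KL(\pi|\pi')$ as the function $s\mapsto\KL(\pi(\cdot|s)|\pi'(\cdot|s))$.
For $\pi\in\Pi_\mu$ and $h\in B_b(S)$ let
\[
c_\pi(s)=\int_A\Big(c(s,a)+\tau\log\tfrac{\dd\pi}{\dd\mu}(a|s)\Big)\pi(\dd a|s),\qquad
P_\pi h(s)=\int_A\int_Sh(s')P(\dd s'|s,a)\pi(\dd a|s).
\]
The definition of the value function reads
\begin{equation}\label{eq:value}
V^\pi_\tau=N_\pi c_\pi,\qquad\text{where}\quad N_\pi:=\sum_{n\ge0}\gamma^nP_\pi^n=(I-\gamma P_\pi)^{-1}.
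\end{equation}
The series shows that the operator $N_\pi$ preserves order on $B_b(S)$, and that
\begin{equation}\label{eq:resolvent}
N_\pi1=\tfrac1{1-\gamma},\qquad N_\pi h\ge h\quad\text{if }h\ge0 .
\end{equation}
Under Assumption~\ref{asp:feat}(i), $\langle v,g(s,a)\rangle$ does not depend on $a$ when $v\in E^\perp$, so
\begin{equation}\label{eq:invariance}
\pi_{\theta+v}=\pi_\theta\qquad\text{for all }\theta\in\R^p,\ v\in E^\perp .
\end{equation}
We will also use the variational formula for a variance,
\begin{equation}\label{eq:variance}
u^\top G_\theta(s)\,u=\min_{m\in\R}\int_A\big(\langle u,g(s,a)\rangle-m\big)^2f_\theta(s,a)\,\mu(\dd a)\ \in\ \big[0,\|u\|_2^2\big].
\end{equation}

\subsection{Basic results on entropy regularized MDPs}

\begin{lemma}[Smoothness]\label{lem:smooth}
The function $J$ is $C^\infty$ on $\R^p$.
\end{lemma}

\begin{proof}
Bounded linear and bilinear maps between Banach spaces are smooth.
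So are the following maps, each locally given by a norm-convergent power series: the exponential on $B_b$, the logarithm on functions in $B_b$ with positive infimum, and inversion of invertible operators.
Since $Z_\theta\ge e^{-\|\theta\|_2}$, it follows that $\log f_\theta=\langle\theta,g\rangle-\log Z_\theta$ and $f_\theta$ are smooth functions of $\theta$ with values in $B_b(S\times A)$.
The operator $P_{\pi_\theta}$ is a bounded linear function of $f_\theta$, and $c_{\pi_\theta}$ is a bounded linear function of $(c+\tau\log f_\theta)f_\theta$.
Hence $J(\theta)=\int_S(I-\gamma P_{\pi_\theta})^{-1}c_{\pi_\theta}\,\dd\rho$ is a composition of smooth maps.
\end{proof}

\begin{lemma}[Performance difference]\label{lem:identity}
Let $\theta$ and $w$ be as in Assumption~\ref{asp:real}.
For every $\pi\in\Pi_\mu$,
\begin{equation}\label{eq:identity}
V^{\pi_\theta}_\tau-V^\pi_\tau=\tau N_\pi\big[\KL(\pi_\theta|\pi_w)-\KL(\pi|\pi_w)\big].
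\end{equation}
\end{lemma}

\begin{proof}
We have $Q^{\pi_\theta}_\tau=\beta-\tau\log f_w$, where $\beta=-\tau(b+\log Z_w)$ depends only on the state.
Therefore
\[
c_\pi+\gamma P_\pi V^{\pi_\theta}_\tau=\int_A\Big(Q^{\pi_\theta}_\tau+\tau\log\tfrac{\dd\pi}{\dd\mu}\Big)\dd\pi=\beta+\tau\KL(\pi|\pi_w).
\]
For $\pi=\pi_\theta$ this reads $V^{\pi_\theta}_\tau=\beta+\tau\KL(\pi_\theta|\pi_w)$, by~\eqref{eq:value}.
Subtracting, we get
\[
(I-\gamma P_\pi)V^{\pi_\theta}_\tau-c_\pi=\tau\big[\KL(\pi_\theta|\pi_w)-\KL(\pi|\pi_w)\big].
\]
Now apply $N_\pi$.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem~\ref{thm:PL}}
Fix $\theta$ and take $w$ from Assumption~\ref{asp:real}.
By~\eqref{eq:invariance}, shifting $w$ by an element of $E^\perp$ leaves~\eqref{eq:identity} unchanged, so we may assume that $x:=\theta-w\in E$.
For $r\in[0,1]$ let $k_r=\KL(\pi_{w+rx}|\pi_w)\in B_b(S)$.

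At a fixed state put $\ell(r)=\log Z_{w+rx}$.
As $g$ is bounded, we may differentiate under the integral: $\ell'(r)$ and $\ell''(r)$ are the mean and variance of $\langle x,g\rangle$ under $\pi_{w+rx}$.
Thus $k_r=r\ell'(r)-\ell(r)+\ell(0)$ and, by~\eqref{eq:variance},
\begin{equation}\label{eq:slope}
\partial_rk_r=r\ell''(r)=r\,x^\top G_{w+rx}\,x\ \in\ \big[0,\,r\|x\|_2^2\big].
\end{equation}
Since $k_0=0$, we have $0\le k_r\le k_1\le\frac12\|x\|_2^2$ at every state.

First take $\pi=\pi^*$ in~\eqref{eq:identity}.
The bracket is at most $k_1\le\frac12\|x\|_2^2$, so~\eqref{eq:resolvent} gives
\begin{equation}\label{eq:gap}
J(\theta)-J^*\le\frac{\tau}{2(1-\gamma)}\|x\|_2^2 .
\end{equation}
Next take $\pi=\pi_{w+rx}$.
The bracket is $k_1-k_r\ge0$, so~\eqref{eq:resolvent} gives
\[
J(\theta)-J\big(\theta-(1-r)x\big)\ge\tau\int_S(k_1-k_r)\,\dd\rho .
\]
Divide by $1-r$ and let $r\uparrow1$.
By Lemma~\ref{lem:smooth} on the left, and by~\eqref{eq:slope} and bounded convergence on the right,
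\[
\langle\nabla J(\theta),x\rangle\ge\tau\int_Sx^\top G_\theta\,x\,\dd\rho\ge\tau\lambda(\theta)\|x\|_2^2 .
\]
Hence $\|\nabla J(\theta)\|_2\ge\tau\lambda(\theta)\|x\|_2$.
Squaring this and using~\eqref{eq:gap} proves the theorem.
\qed

\subsubsection{Proof of Theorem~\ref{thm:radial}}
Fix $s$, and let $\theta_n\in E$ with $\|\theta_n\|_2\to\infty$.
It suffices to show that the KL divergence tends to infinity along a subsequence of every such sequence, so we may assume that $\theta_n/\|\theta_n\|_2\to u\in E\setminus\{0\}$.
We have
\[
\frac1{f_{\theta_n}(s,a)}=\int_Ae^{\langle\theta_n,\,g(s,a')-g(s,a)\rangle}\mu(\dd a'),
\]
and the integrand tends to infinity on the set in Assumption~\ref{asp:feat}(ii).
By Fatou's lemma, $f_{\theta_n}(s,a)\to0$ for $\mu$-almost every $a$.

For any $L>0$, the function $\varphi(y)=y\log y-Ly$ is bounded below on $(0,\infty)$ and tends to $0$ as $y\to0$.
Since $f_{\theta_n}(s,\cdot)$ has integral one, Fatou's lemma gives
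\[
\liminf_{n\to\infty}\KL(\pi_{\theta_n}(\cdot|s)|\mu)-L=\liminf_{n\to\infty}\int_A\varphi\big(f_{\theta_n}(s,a)\big)\mu(\dd a)\ge0 .
\]
As $L$ is arbitrary, the first claim follows.

Finally, $c_{\pi_\theta}\ge-1+\tau\KL(\pi_\theta|\mu)$, so by~\eqref{eq:value} and~\eqref{eq:resolvent},
\[
J(\theta)\ge-\frac1{1-\gamma}+\tau\int_S\KL(\pi_\theta|\mu)\,\dd\rho .
\]
The second claim now follows from the first, by Fatou's lemma on $S$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:smooth} and the Picard--Lindel\"of theorem, \eqref{eq:flow} has a unique maximal solution, and $J$ does not increase along it.
By~\eqref{eq:invariance}, $J$ depends only on the projection of $\theta$ onto $E$, so $\nabla J$ takes values in $E$.
The solution therefore stays in $\{\theta\in\theta_0+E:J(\theta)\le J(\theta_0)\}$, which is compact by Theorem~\ref{thm:radial}.
Hence it is global, and $R\le2\sup_t\|\theta_t\|_2<\infty$.

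By Assumption~\ref{asp:feat}(ii), $\langle u,g(s,\cdot)\rangle$ is not $\mu$-almost everywhere constant when $u\in E\setminus\{0\}$.
Since $f_\theta>0$, this means that
\begin{equation}\label{eq:positive}
u^\top G_\theta(s)\,u>0\qquad\text{for all }u\in E\setminus\{0\},\ s\in S,\ \theta\in\R^p .
\end{equation}
In particular $\lambda(0)>0$.
The parameter $0$ has density $1$ and $f_{\theta_t}\ge e^{-R}$, so~\eqref{eq:variance} gives $\lambda(\theta_t)\ge e^{-R}\lambda(0)$.
By Theorem~\ref{thm:PL},
\[
\tfrac{\dd}{\dd t}\big(J(\theta_t)-J^*\big)=-\|\nabla J(\theta_t)\|_2^2\le-\kappa\big(J(\theta_t)-J^*\big).
\]
Thus $e^{\kappa t}(J(\theta_t)-J^*)$ is nonincreasing.
\qed

\subsubsection{Proof of Corollary~\ref{cor:original}}
It only remains to compare constants.
We claim that $0<\tilde\lambda(\theta)\le\lambda(\theta)$ for all $\theta$.
In case (F) this follows from~\eqref{eq:positive} and the definitions.
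In case (S) we have $\langle u,g\rangle-m=\langle u-m\one,g\rangle$, so for $u\perp\one$, formula~\eqref{eq:variance} becomes
\[
u^\top G_\theta(s)\,u=\min_{m\in\R}\,(u-m\one)^\top M_\theta(s)(u-m\one)\ge\lambda_{\min}(M_\theta(s))\|u\|_2^2 .
\]
The inequality gives $\tilde\lambda\le\lambda$.
The equality and~\eqref{eq:positive} show that $v^\top M_\theta(s)v>0$ for $v\notin\R\one$, and we also have $\one^\top M_\theta(s)\one=1$.
So $M_\theta(s)$ is positive definite for every $s$, and the claim is proved.
In particular $C_{\theta_0}<\infty$.

Now $f_{\theta_t}\ge e^{-R}\ge\varepsilon f_{\theta_0}$ with $\varepsilon=e^{-R-2\|\theta_0\|_2}$.
Inserting these inequalities in~\eqref{eq:variance} and in the definition of $M_\theta$, we get
\[
\tilde\lambda(\theta_t)\ge\varepsilon\tilde\lambda(\theta_0)
\qquad\text{and}\qquad
e^{-R}\lambda(0)\ge\varepsilon\lambda(\theta_0)\ge\varepsilon\tilde\lambda(\theta_0).
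\]
The first bound gives $C_R(\theta_t)\le C_{\theta_0}$, and the second gives $\kappa\ge e^{\hat R}/C_{\theta_0}$.
\qed

\section{Conclusion}

The linear convergence theorems of \citet{chen2026} follow from one Bellman identity, applied at the optimal policy and along a segment, together with Fatou's lemma.
The argument covers both feature classes, needs neither compactness of $A$ nor continuity of $g$ once Assumption~\ref{asp:feat} holds, and removes the factor $e^{\hat R}$ from the P{\L} constant.
As in the original proof, the bound $R$ on the log densities comes from compactness, and we give no explicit estimate of it in terms of $\theta_0$.

\end{document}
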